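\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},topsep=3pt,itemsep=1pt,parsep=2pt}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{Lit}{Literature}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hc}{\hat{c}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hkappa}{\hat{\kappa}}
\newcommand{\hth}{\hat{\vartheta}}
\newcommand{\sint}{\mathbin{\raisebox{.2ex}{\tiny$\bullet$}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Risk Aversion Asymptotics via Supermartingales}
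\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Nutz's three limit theorems for power utility in an arbitrage-free semimartingale market. When the relative risk aversion tends to infinity or to one, the optimal propensity to consume converges, and for continuous prices so does the trading strategy; to approach one from below, the value must be finite for some risk aversion less than one. For continuous prices, utility from terminal wealth and a martingale measure of finite entropy, the rescaled strategy tends to the exponential hedging strategy as the risk aversion grows. One elementary estimate for nonnegative supermartingales replaces the analysis of backward stochastic differential equations. It also removes the continuity assumption on the opportunity process.
\end{abstract}

\section{Introduction}

An investor with utility function $x^p/p$, where $p\in(-\infty,0)\cup(0,1)$, trades in a semimartingale market up to a horizon $T$ and consumes either at $T$ only or also before $T$. The market has an equivalent $\sigma$-martingale measure, and utility may be weighted by a process which is bounded and bounded away from zero. The optimal strategy is rarely explicit. Nevertheless, Nutz~\cite{Nutz} identified its limits as the relative risk aversion $1-p$ tends to infinity and to one. We prove his three main theorems by one short argument.

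The first theorem says that for $p\to-\infty$ the investor ends up consuming like someone who cannot trade. If prices are continuous, the trading strategy vanishes in the limit. The second theorem gives the rate when prices are continuous, there is no intermediate consumption and some martingale measure has finite entropy: multiplied by $1-p$, the strategy tends to the optimizer for exponential utility. The third theorem describes the limit $p\to0$ of the consumption and, for continuous prices, of the trading strategy. For $p\to0+$ it requires a finite value for some positive exponent.

In~\cite{Nutz}, the trading strategy is studied through a quadratic backward stochastic differential equation (BSDE) for the opportunity process $L(p)$, and each limit has its own stability argument. These involve $BMO$ estimates, monotonicity in $p$, weak compactness combined with the technique of Kobylanski~\cite{Kob}, and a convergence rate for the value which is used to handle unbounded jumps.

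Our observation is that \emph{only the sign of a drift is needed}. In each of the three limits, the difference between the strategy and its limit is, up to harmless terms, the Kunita--Watanabe integrand of an explicit nonnegative supermartingale. The initial and terminal values of this supermartingale approach the same constant, and It\^o's formula then forces the integrand to zero. Jumps contribute with a favorable sign. Thus we can drop the hypothesis, made in the first two theorems of~\cite{Nutz}, that $L(p)$ is continuous. We also obtain uniform convergence of the propensity to consume in any filtration.

From the theory of utility maximization we import two results: the existence of power optimizers and the duality theorem for exponential utility (Propositions~\ref{pr:exist} and~\ref{pr:exp}). Both are used in~\cite{Nutz} as well. All the properties of $L(p)$ that we need are proved below. We do not treat the supplementary results of~\cite{Nutz}, such as those on dual optimizers or on convergence in $BMO$.

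Section~\ref{se:prelim} fixes the setting and Section~\ref{se:main} states the theorems. Section~\ref{se:tools} introduces the opportunity process and the supermartingale estimate. In Section~\ref{se:aux} we construct two supermartingales and deduce the limits of $L(p)$. The theorems are proved in Sections~\ref{se:infty} and~\ref{se:zero}, and the appendix contains a routine fact about wealth processes.

\section{Preliminaries}\label{se:prelim}

Integrals are written $h\sint X=\int h\,dX$. Semimartingales and processes defined by conditional expectations are taken c\`adl\`ag. We often use that a supermartingale with strictly positive terminal value has paths bounded away from zero. For stochastic calculus we refer to~\cite{DM,JS}.

\subsection{The Optimization Problem}

The setting is that of~\cite{Nutz}. Let $T\in(0,\infty)$ and let $(\Omega,\cF,\F,P)$, with $\F=(\cF_t)_{t\in[0,T]}$, satisfy the usual conditions, $\cF_0$ being trivial. The returns of $d$ assets form a semimartingale $R$ with $R_0=0$, their prices are $S^i=\cE(R^i)$, and there is no interest. As usual, an asset whose price has reached zero has no further returns, so that $R$ and $S$ generate the same stochastic integrals. We assume throughout that the set $\sM$ of equivalent $\sigma$-martingale measures for $S$ is nonempty.

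Let $\mu$ be Lebesgue measure on $[0,T]$ if there is intermediate consumption, and $\mu=0$ otherwise. Put
\[
  \mu^\circ:=\mu+\delta_T,\qquad m_t:=\mu^\circ[t,T].
\]
Thus $m_t=1+T-t$ in the first case and $m\equiv1$ in the second. An integral $\int_t^T\cdots\,d\mu^\circ$ always includes the atom at $T$.

A \emph{strategy} $(\pi,\kappa)$ consists of a predictable $R$-integrable process $\pi$, the fractions of wealth held in the assets, and an optional process $\kappa\ge0$, the propensity to consume. We require that $\int_0^T\kappa_t\,dt<\infty$, that $\kappa_T=1$, and that the wealth
\[
  X=X(\pi,\kappa):=x_0\,\cE(\pi\sint R-\kappa\sint\mu)
\]
is strictly positive; here $x_0>0$ is fixed. The consumption is $c:=\kappa X$. The process $X+c\sint\mu=x_0+(X_-\pi)\sint R$ is nonnegative, so by~\cite{AS},
\begin{equation}\label{eq:budget}
  X+c\sint\mu\quad\text{is a $Q$-supermartingale for every }Q\in\sM.
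\end{equation}
In particular, the paths of $X$ are bounded away from zero. The strategy $(0,1/m)$ has wealth $x_0m/m_0$ and constant consumption $x_0/m_0$.

Let $D$ be c\`adl\`ag and adapted with $k_1\le D\le k_2$ for constants $k_1,k_2\in(0,\infty)$. For $p\in(-\infty,0)\cup(0,1)$, the value of the problem is
\[
  u_p(x_0):=\sup_{(\pi,\kappa)}E\Big[\int_0^T\tfrac1p\,Dc^p\,d\mu^\circ\Big].
\]
It is finite for $p<0$. If it is finite for some $p_0\in(0,1)$, then also for $p\in(0,p_0)$, because $c^p\le1+c^{p_0}$.

\begin{Prop}[{\cite{KZ}; see \cite[Proposition~2.3]{NutzOpp}}]\label{pr:exist}
If $u_p(x_0)<\infty$, the supremum is attained by a strategy $(\hpi,\hkappa)$. Its wealth $\hX$ is unique, and its consumption $\hc$ is $P\otimes\mu^\circ$-a.e.\ unique and has a c\`adl\`ag version.
\end{Prop}

We use that version, and write $\hpi(p)$, $\hkappa(p)$, etc.\ when the exponent matters.

\subsection{Decompositions and Modes of Convergence}

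Suppose that $S$, or equivalently $R$, is continuous. Then $R=M+\int d\br{M}\lambda$ with a continuous local martingale $M$ and $\lambda\in L^2_{loc}(M)$; see~\cite{Schweizer}. For $h\in L^2_{loc}(M)$ we define the finite \emph{random variable}
\[
  |h|_M:=\Big(\int_0^T h^\top d\br{M}\,h\Big)^{1/2}.
\]
The continuous martingale part of a scalar semimartingale $\Gamma$ has a Kunita--Watanabe decomposition $\Gamma^c=Z^\Gamma\sint M+N$, with $N$ orthogonal to $M$. Hence
\begin{equation}\label{eq:KW}
  [M,\Gamma]=\int d\br{M}\,Z^\Gamma,\qquad |Z^\Gamma|_M^2\le\br{\Gamma^c}_T .
\end{equation}
By It\^o's formula, $\Gamma\mapsto Z^\Gamma$ obeys the chain rule, with derivatives evaluated at left limits. It vanishes on processes of finite variation. If $Y$ is the density process of some $Q\in\sM$, then $YR$ is a local martingale, and integration by parts gives
\begin{equation}\label{eq:ZY}
  Z^Y=-Y_-\lambda .
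\end{equation}

A \emph{localizing sequence} is an increasing sequence of stopping times $\tau_n\le T$ with $P[\tau_n<T]\to0$. We write $h(p)\to h$ in $L^2_{loc}(M)$ if there is such a sequence, independent of $p$, with
\[
  E\big[\,|(h(p)-h)1_{[0,\tau_n]}|_M^2\big]\to0\quad\text{for each }n.
\]
This implies $|h(p)-h|_M\to0$ in probability. Convergence in $\cR^r_{loc}$ is defined in the same way with $E[\sup_{t\le\tau_n}|h_t(p)-h_t|^r]$. The semimartingale topology is that of \'Emery~\cite{Emery}. Since our processes are determined up to null sets depending on $p$, almost sure limits in $p$ are understood along an arbitrary sequence.

Finally, a family of processes $\Gamma(p)$ is \emph{pathwise bounded} if there is one finite random variable $\zeta$ such that $\sup_t|\Gamma_t(p)|\le\zeta$ a.s.\ for every $p$. No integrability of $\zeta$ is required.

\section{Main Results}\label{se:main}

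\subsection{The Limit $p\to-\infty$}

The first limit is the strategy $(0,1/m)$. We call $\F$ continuous if all its martingales are continuous.

\begin{Thm}\label{th:infty}
Let $p\to-\infty$.
\begin{enumerate}
\item If there is intermediate consumption, then
\[
  \hkappa_t(p)\to\frac1{1+T-t}\quad\text{uniformly in $t$, $P$-a.s.}
\]
If $\F$ is continuous, this limit also holds in $\cR^r_{loc}$ for every $r\in[1,\infty)$.
\item If $S$ is continuous, then $\hpi(p)\to0$ in $L^2_{loc}(M)$, and $\hX(p)$ tends to $x_0\exp\big(-\int_0^\cdot\frac{\mu(ds)}{1+T-s}\big)$ in the semimartingale topology.
\end{enumerate}
\end{Thm}

\begin{Lit}
This contains~\cite[Theorem~3.1]{Nutz}. There, the uniformity in~(i) is obtained for continuous $\F$, and~(ii) is proved under the further hypothesis that $L(p)$ is continuous for all $p<0$.
\end{Lit}

For the second theorem, let $\sM^{ent}$ consist of those $Q\in\sM$ for which $E^Q[\log(dQ/dP)]<\infty$. Let $\Theta$ be the set of predictable $R$-integrable $\vartheta$ such that $\vartheta\sint R$ is a supermartingale under each $Q\in\sM^{ent}$. The exponential hedging problem for a claim $B\in L^\infty(\cF_T)$ is
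\begin{equation}\label{eq:expProblem}
  \max_{\vartheta\in\Theta}E\big[-\exp\big(B-x_0-(\vartheta\sint R)_T\big)\big].
\end{equation}
We recall its solution from Kabanov and Stricker~\cite[Theorem~2.1]{KS}; see also Schachermayer~\cite[Theorem~2.2]{Scha}. The claim is absorbed by passing to the measure with density $e^B/E[e^B]$, which does not change $\sM^{ent}$.

\begin{Prop}[\cite{KS,Scha}]\label{pr:exp}
Let $S$ be continuous and $\sM^{ent}\ne\emptyset$. Then~\eqref{eq:expProblem} has a solution $\hth$, whose gains process $G:=\hth\sint R$ is unique. With $v:=E[e^{B-G_T}]$,
\begin{enumerate}
\item $dQ/dP=e^{B-G_T}/v$ defines a measure $Q\in\sM^{ent}$, and $G$ is a $Q$-martingale;
\item $v$ is the infimum of $E[e^{B-(\vartheta\sint R)_T}]$ over all $\vartheta$ such that $\vartheta\sint R$ is bounded from below by a constant.
\end{enumerate}
\end{Prop}

\begin{Thm}\label{th:exp}
Let $S$ be continuous and $\sM^{ent}\neq\emptyset$. Suppose that there is no intermediate consumption and let $B=\log D_T$. Then, as $p\to-\infty$,
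\[
  (1-p)\,\hpi(p)\to\hth\quad\text{in }L^2_{loc}(M).
\]
\end{Thm}

\begin{Lit}
This is~\cite[Theorem~3.2]{Nutz} without the continuity of $L(p)$. Xing~\cite{Xing} treats utilities comparable to power functions. His proof takes Nutz's theorem as an input and therefore retains that hypothesis; see~\cite[Remarks~1.22 and~1.23]{Xing}. For the related convergence of martingale measures, see~\cite{GR,MT}.
\end{Lit}

\subsection{The Limit $p\to0$}

The last limit is expressed through the process
\[
  \eta_t:=E\Big[\int_t^TD\,d\mu^\circ\Big|\cF_t\Big].
\]
Note that $k_1m\le\eta\le k_2m$ and that $\eta+D\sint\mu$ is a martingale.

\begin{Thm}\label{th:zero}
Either let $p\to0-$, or assume that $u_{p_0}(x_0)<\infty$ for some $p_0\in(0,1)$ and let $p\to0$.
\begin{enumerate}
\item If there is intermediate consumption, then $\hkappa_t(p)\to D_t/\eta_t$ uniformly in $t$, $P$-a.s.
\item If $S$ is continuous, then
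\[
  \hpi(p)\to\lambda+\frac{Z^\eta}{\eta_-}\quad\text{in }L^2_{loc}(M),
\]
and $\hX(p)\to X(\lambda+Z^\eta/\eta_-,\,D/\eta)$ in the semimartingale topology.
\end{enumerate}
\end{Thm}

For $D\equiv1$ we have $\eta=m$, and the limit is the logarithmic investor's strategy $(\lambda,1/m)$.

\begin{Lit}
This contains~\cite[Theorem~3.4 and Remark~3.5]{Nutz}. For $p\to0-$, the uniformity in~(i) is obtained there if $\F$ is continuous or $p_0$ exists. Stability of the optimal terminal wealth under more general changes of preferences is studied in~\cite{Larsen,KaZi}. Mocha and Westray~\cite{MW} use BSDEs to prove continuity of the strategy at nonzero exponents, for a continuous filtration and with all exponential moments of $|\lambda|_M^2$ finite.
\end{Lit}

\section{Tools and Ideas for the Proofs}\label{se:tools}

\subsection{The Opportunity Process}

Fix $p$ with $u_p(x_0)<\infty$ and set $\beta:=1/(1-p)$. We define the opportunity process $L=L(p)$ by
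\[
  L:=A\,\hX^{-p},\qquad A_t:=E\Big[\int_t^TD\hc^{\,p}\,d\mu^\circ\Big|\cF_t\Big].
\]
The process $A+(D\hc^{\,p})\sint\mu$ is a martingale, so $A$ is a supermartingale with $A_T>0$. Hence $L$ is a semimartingale whose paths are bounded away from zero, and $L_T=D_T$. The next two lemmas are known from~\cite{NutzOpp,NutzBell}; we include direct proofs.

\begin{Lemma}\label{le:DP}
Let $X$ and $c$ be the wealth and consumption of a strategy $(\pi,\kappa)$. For $t\in[0,T]$ and every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}\label{eq:DP}
  \frac1p\,E\Big[L_\tau X_\tau^p+\int_t^\tau Dc^p\,d\mu\Big|\cF_t\Big]\le\frac1p\,L_tX_t^p .
\end{equation}
\end{Lemma}

\begin{proof}
Use $(\pi,\kappa)$ on $(t,\tau]$ and $(\hpi,\hkappa)$ elsewhere. The resulting consumption is $(\hX_t/X_t)\,c$ on $(t,\tau]$, and it is $(\hX_t/X_t)(X_\tau/\hX_\tau)\,\hc$ after $\tau$ and at $T$. Conditioning first on $\cF_\tau$, we see that its $\cF_t$-conditional utility from $[t,T]$ is $(\hX_t/X_t)^p$ times the left side of~\eqref{eq:DP}. That of $\hc$ is the same multiple of the right side. If~\eqref{eq:DP} failed on a set in $\cF_t$ of positive probability, deviating on that set only would improve on $(\hpi,\hkappa)$.
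\end{proof}

\begin{Lemma}\label{le:feedback}
If there is intermediate consumption, then $\hkappa=(D/L)^\beta$. If $S$ is continuous, then $\hpi=\beta(\lambda+Z^L/L_-)$.
\end{Lemma}

\begin{proof}
Put $\kappa:=(D/L)^\beta$, the unique maximizer of $f(k):=Dk^p/p-Lk$ over $k\ge0$. If $S$ is continuous, put $\pi:=\beta(\lambda+Z^L/L_-)$ and $h:=\pi-\hpi$. Otherwise put $\pi:=\hpi$ and omit all terms containing $h$ below. Let $X=X(\pi,\kappa)$. The ratio $\rho:=X/\hX$ is continuous and satisfies
\[
  d\rho/\rho=h^\top dM+h^\top d\br{M}(\lambda-\hpi)-(\kappa-\hkappa)\,d\mu .
\]
Consider $J:=\frac1p\big(LX^p+(D\kappa^pX^p)\sint\mu\big)$. We have $LX^p=A\rho^p$, and the drift of $A$ is $-D\hkappa^p\hX^p\,d\mu$. It\^o's formula thus yields $J=J_0+N+C$, where $N$ is a local martingale, $N_0=C_0=0$, and
\[
  dC=X^p\big\{f(\kappa)-f(\hkappa)\big\}\,d\mu
   +X^pL_-\,h^\top d\br{M}\Big(\lambda-\hpi+\frac{Z^A}{A_-}-\frac{1-p}2\,h\Big).
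\]
As $Z^A/A_-=Z^L/L_-+p\hpi$, the last parenthesis equals $\frac{1-p}2h$. So both terms of $dC$ are nonnegative. On the other hand, if $N^\tau$ is a martingale, then~\eqref{eq:DP} with $t=0$ gives $E[C_\tau]\le0$. Hence $C=0$, which means that $|h|_M=0$ and that $\hkappa=\kappa$ holds $P\otimes\mu$-a.e. With intermediate consumption, the latter extends to all $t$ by right-continuity and $\hkappa_T=\kappa_T=1$.
\end{proof}

\subsection{A Supermartingale Estimate}

All three limits of trading strategies will be read off from the following lemma. In it, $p$ tends to a given limit within a given set of exponents.

\begin{Lemma}\label{le:key}
Let $S$ be continuous and $Q\sim P$. Let $\Gamma(p)\ge0$ be pathwise bounded $Q$-supermartingales such that $\Gamma_0(p)$ and $\Gamma_T(p)$ converge a.s.\ to the same constant. Then $Z^{\Gamma(p)}\to0$ in $L^2_{loc}(M)$. More generally,
\[
  h(p):=a(p)Z^{\Gamma(p)}+b(p)\to0\quad\text{in }L^2_{loc}(M)
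\]
if the scalar predictable processes $a(p)$ are pathwise bounded, and the variables $|b(p)|_M$ tend to zero a.s.\ and are dominated by a finite random variable.
\end{Lemma}

\begin{proof}
Let $\zeta\ge1$ be a finite random variable which dominates $\Gamma(p)$, $|a(p)|$ and $|b(p)|_M$ for all $p$. For $\Gamma=\Gamma(p)$, It\^o's formula reads
\[
  e^{-\Gamma}-e^{-\Gamma_0}=-e^{-\Gamma_-}\sint\Gamma+\tfrac12e^{-\Gamma_-}\sint\br{\Gamma^c}
  +\sum e^{-\Gamma_-}\big(e^{-\Delta\Gamma}-1+\Delta\Gamma\big).
\]
Here $\br{\Gamma^c}$, the continuous part of $[\Gamma]$, is the same under $P$ and $Q$. The first term on the right is a $Q$-local martingale plus an increasing process, and the sum is nonnegative. We take $Q$-expectations along a localizing sequence and pass to the limit by bounded and monotone convergence. With~\eqref{eq:KW}, this gives
\[
  E^Q\big[e^{-\zeta}|Z^\Gamma|_M^2\big]\le E^Q\Big[\int_0^Te^{-\Gamma_-}\,d\br{\Gamma^c}\Big]
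  \le2E^Q\big[e^{-\Gamma_T}-e^{-\Gamma_0}\big].
\]
The right side tends to zero by bounded convergence. For the strictly positive, integrable variable $\xi:=\zeta^{-2}e^{-\zeta}\,dQ/dP$, we obtain
\[
  E\big[\xi\,|h(p)|_M^2\big]\le2E^Q\big[e^{-\zeta}|Z^{\Gamma(p)}|_M^2\big]+2E^Q\big[\zeta^{-2}|b(p)|_M^2\big]\to0 .
\]
It remains to replace the weight $\xi$ by stopping. The martingale $w_t:=E[\xi|\cF_t]$ has paths bounded away from zero, so $\tau_n:=\inf\{t:w_t<1/n\}\wedge T$ is a localizing sequence, independent of $p$. As $w_-\ge1/n$ on $(0,\tau_n]$, predictable projection yields
\[
  E\big[\,|h(p)1_{[0,\tau_n]}|_M^2\big]\le nE\Big[\int_0^Tw_-\,h(p)^\top d\br{M}\,h(p)\Big]
  =nE\big[\xi\,|h(p)|_M^2\big],
\]
which tends to zero for each $n$.
\end{proof}

\begin{Lit}
The principle behind Lemma~\ref{le:key} is known. Kardaras~\cite[Section~2.5]{Kardaras} shows convergence in the semimartingale topology for nonnegative supermartingales which start at or below one and whose terminal values tend to one. That topology gives local $L^2$-convergence only along subsequences; the pathwise bound above yields one localization for all $p$. Convergence of martingale parts is also the subject of Barlow and Protter~\cite{BP}, whose result Barrieu and El Karoui~\cite{BEK} apply to BSDEs. Exponential test functions are a standard device in that area~\cite{Kob,Nutz}.
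\end{Lit}

\subsection{The Strategy for the Proofs}

We compare the optimal strategy with not trading, and with a martingale measure $Q$ with density process $Y$. Each comparison produces a supermartingale. The resulting bounds determine the limits of $L$, and hence of $\hkappa$. For $\hpi$ we apply Lemma~\ref{le:key} with the following choices.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcl}
 & Supermartingale & Measure & Integrand\\ \hline
Theorem~\ref{th:infty} & $(L/Y)^\beta+(D/Y)^\beta\sint\mu$ & $Q$ & $(L_-/Y_-)^\beta\,\hpi$\\
Theorem~\ref{th:exp} & $\log(L/Y)-G-\log v$ & $Q$ & $(1-p)\hpi-\hth$\\
Theorem~\ref{th:zero} & $|m^pL-\eta|$ & $P$ & $\pm(m^pZ^L-Z^\eta)$
\end{tabular}
\end{center}

\section{Auxiliary Results}\label{se:aux}

Prices need not be continuous in this section.

\subsection{Comparison Results}

\begin{Lemma}\label{le:W}
If $u_p(x_0)<\infty$, then $W(p):=\sign(p)\,(m^pL(p)-\eta)$ is a nonnegative supermartingale with $W_T(p)=0$.
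\end{Lemma}

\begin{proof}
For the strategy $(0,1/m)$, \eqref{eq:DP} is the supermartingale inequality for $\sign(p)(m^pL+D\sint\mu)$. This process is integrable: take $\tau=T$ if $p<0$, and $t=0$ if $p>0$. Subtracting the martingale $\sign(p)(\eta+D\sint\mu)$ shows that $W(p)$ is a supermartingale. It vanishes at $T$ and is therefore nonnegative.
\end{proof}

\begin{Lemma}\label{le:V}
Let $p<0$ and let $Y$ be the density process of $Q\in\sM$. Then $V(p):=(L(p)/Y)^\beta+(D/Y)^\beta\sint\mu$ is a $Q$-supermartingale.
\end{Lemma}

\begin{proof}
We have $\beta\in(0,1)$ and $1-\beta=-p\beta$. Also, $\hc>0$ $P\otimes\mu$-a.e., as its expected utility is finite. Thus
\[
  (L/Y)^\beta=(A/Y)^\beta\,\hX^{1-\beta},\qquad (D/Y)^\beta=(D\hc^{\,p}/Y)^\beta\,\hc^{\,1-\beta}.
\]
For $t\le s$, H\"older's inequality gives
\begin{align*}
  &E^Q\Big[(L_s/Y_s)^\beta+\int_t^s(D/Y)^\beta\,d\mu\Big|\cF_t\Big]\\
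  &\qquad\le E^Q\Big[\frac{A_s}{Y_s}+\int_t^s\frac{D\hc^{\,p}}{Y}\,d\mu\Big|\cF_t\Big]^\beta\,
      E^Q\Big[\hX_s+\int_t^s\hc\,d\mu\Big|\cF_t\Big]^{1-\beta}.
\end{align*}
The first conditional expectation on the right equals $A_t/Y_t$ by Bayes' rule, and the second is at most $\hX_t$ by~\eqref{eq:budget}. So the right side is at most $(L_t/Y_t)^\beta$.
\end{proof}

Fix $Q\in\sM$ with density process $Y$. For $p<0$, the inequalities $V_t\ge E^Q[V_T|\cF_t]$ and $W_t\ge0$ say that
\begin{equation}\label{eq:sandwich}
  Y_t^\beta\,E^Q\Big[\int_t^T(D/Y)^\beta\,d\mu^\circ\Big|\cF_t\Big]\le L_t(p)^\beta\le\eta_t^\beta\,m_t^{1-\beta}.
\end{equation}
Keeping only the atom at $T$ and using $x^\beta\ge1\wedge x$, we get bounds which do not depend on $p<0$:
\begin{equation}\label{eq:bounds}
  \ell_t:=(1\wedge Y_t)\,E^Q\big[1\wedge(D_T/Y_T)\big|\cF_t\big]\le L_t(p)^\beta\le K:=(1\vee k_2)(1+T).
\end{equation}
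The paths of $\ell$ are bounded away from zero.

Now let $0<p<p_0<1$ and $u_{p_0}(x_0)<\infty$. With $\hc=\hc(p)$ and $\hX=\hX(p)$, H\"older's inequality gives
\[
  L_t(p)=E\Big[\int_t^TD\,(\hc/\hX_t)^p\,d\mu^\circ\Big|\cF_t\Big]
  \le\eta_t^{1-p/p_0}\,E\Big[\int_t^TD\,(\hc/\hX_t)^{p_0}\,d\mu^\circ\Big|\cF_t\Big]^{p/p_0}.
\]
The last conditional expectation is at most $L_t(p_0)$, by~\eqref{eq:DP} for the exponent $p_0$ and $\tau=T$. Together with $W(p)\ge0$, this yields
\begin{equation}\label{eq:sandwichPos}
  k_1\le m^{-p}\eta\le L(p)\le\eta^{1-p/p_0}L(p_0)^{p/p_0}\le\eta\vee L(p_0).
\end{equation}
By right-continuity, \eqref{eq:sandwich}--\eqref{eq:sandwichPos} hold for all $t$ simultaneously.

\subsection{Convergence of the Opportunity Process}

\begin{Prop}\label{pr:L}
The following limits are uniform in $t$, $P$-a.s.
\begin{enumerate}
\item $L(p)^\beta\to m$ as $p\to-\infty$.
\item $L(p)\to\eta$ as $p\to0-$.
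\item $L(p)\to\eta$ as $p\to0+$, if $u_{p_0}(x_0)<\infty$ for some $p_0\in(0,1)$.
\end{enumerate}
\end{Prop}

\begin{proof}
The paths of $m$, $\eta$, $Y$ and $L(p_0)$ are bounded and bounded away from zero. So~(iii) follows from~\eqref{eq:sandwichPos}.

In~(i) and~(ii), $\beta$ tends to $\beta_*=0$ and $\beta_*=1$, respectively. At $\beta=\beta_*$ the two outer terms of~\eqref{eq:sandwich} coincide: both are $m_t$ if $\beta_*=0$, and both are $\eta_t$ if $\beta_*=1$, by Bayes' rule. It suffices to show that they converge uniformly, and this is clear except for the conditional expectation. That differs from its value at $\beta_*$ by at most $E^Q[\Delta_\beta|\cF_t]$, where
\[
  \Delta_\beta:=\int_0^T\big|(D/Y)^\beta-(D/Y)^{\beta_*}\big|\,d\mu^\circ\le\int_0^T(1+D/Y)\,d\mu^\circ\in L^1(Q).
\]
Since $x^\beta$ is monotone in $\beta$, the variables $\Delta_\beta$ decrease to zero as $\beta$ moves towards $\beta_*$. By Doob's maximal inequality, $\sup_tE^Q[\Delta_\beta|\cF_t]\to0$ in probability. This supremum is monotone in $\beta$ as well, so it converges almost surely.
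\end{proof}

\begin{Lit}
The two lemmas are instances of the primal and dual martingale optimality principles, and the bounds~\eqref{eq:sandwich} are contained in~\cite{NutzOpp}. Squeezing $L$ between bounds like~\eqref{eq:sandwich} and~\eqref{eq:sandwichPos} is the method of~\cite{Nutz}, where the submartingale $m^pL+D\sint\mu$ for $p<0$ also serves to derive a $BMO$ bound. We depart from~\cite{Nutz} by using the same comparisons to control the trading strategies.
\end{Lit}

\section{The Limit $p\to-\infty$}\label{se:infty}

\begin{proof}[Proof of Theorem~\ref{th:infty}]
(i) By Lemma~\ref{le:feedback} and Proposition~\ref{pr:L}(i), $\hkappa(p)=D^\beta/L(p)^\beta\to1/m$ uniformly in $t$, $P$-a.s. Moreover, $\hkappa(p)\le K/\ell$ by~\eqref{eq:bounds}. If $\F$ is continuous, then $K/\ell$ is continuous and hence locally bounded. The limit in $\cR^r_{loc}$ follows by bounded convergence.

(ii) The $Q$-supermartingales $V(p)\ge0$ of Lemma~\ref{le:V} are pathwise bounded, by~\eqref{eq:bounds} and $Y^{-\beta}\le1\vee Y^{-1}$. Their endpoints have the same limit:
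\[
  V_0(p)=L_0(p)^\beta\to m_0,\qquad V_T(p)=\int_0^T(D/Y)^\beta\,d\mu^\circ\to m_0 .
\]
The chain rule, \eqref{eq:ZY} and Lemma~\ref{le:feedback} give
\[
  Z^{V(p)}=(L_-/Y_-)^\beta\,\beta\,(Z^L/L_-+\lambda)=(L_-/Y_-)^\beta\,\hpi(p).
\]
The processes $a(p):=(Y_-/L_-)^\beta\le(1\vee Y_-)/\ell_-$ are pathwise bounded, so Lemma~\ref{le:key} shows that $\hpi(p)\to0$ in $L^2_{loc}(M)$. With~(i) and Lemma~\ref{le:wealth}, we conclude that $\hX(p)\to X(0,1/m)$, which is the asserted limit.
\end{proof}

\subsection{Convergence to the Exponential Problem}

To see the next order, we choose $Q$ optimally and magnify $\log V(p)$ by the factor $1-p$.

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Let $G$, $v$ and $Q$ be as in Proposition~\ref{pr:exp}, and let $Y$ be the density process of $Q$. Since $\mu=0$, we have $V(p)=(L/Y)^\beta$. Define
\[
  \Lambda(p):=(1-p)\log V(p)-G-\log v=\log(L/Y)-G-\log v .
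\]
From $L_T/Y_T=e^B/Y_T=ve^{G_T}$ we get $\Lambda_T(p)=0$ and $\log V_T\in L^1(Q)$. By Lemma~\ref{le:V} and Jensen's inequality,
\[
  E^Q[\log V_T|\cF_t]\le\log V_t\le V_t .
\]
So $\log V$ is $Q$-integrable and, again by Jensen's inequality, a $Q$-supermartingale. As $G$ is a $Q$-martingale, $\Lambda(p)$ is a $Q$-supermartingale, and it is nonnegative because it vanishes at $T$. The family is pathwise bounded, since $L\le\eta\le k_2$ by Lemma~\ref{le:W}.

We claim that $\Lambda_0(p)=\log(L_0(p)/v)\to0$. Let $G'=\vartheta\sint R\ge-\alpha$ for a constant $\alpha>0$, and let $|p|>2\alpha$. Then $x_0(1+G'/|p|)$ is the wealth of the trading strategy $\vartheta/(|p|+G')$, so~\eqref{eq:DP} yields
\[
  L_0(p)\le E\big[D_T\,(1+G'_T/|p|)^p\big]\to E\big[e^{B-G'_T}\big].
\]
The limit holds because the integrands are bounded by $k_2e^{2\alpha}$. Taking the infimum over $\vartheta$ and using Proposition~\ref{pr:exp}(ii), we get $\limsup L_0(p)\le v$. Since $\Lambda_0(p)\ge0$, the claim follows.

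Finally, \eqref{eq:ZY} and Lemma~\ref{le:feedback} show that
\[
  Z^{\Lambda(p)}=Z^L/L_-+\lambda-\hth=(1-p)\,\hpi(p)-\hth ,
\]
and this tends to zero in $L^2_{loc}(M)$ by Lemma~\ref{le:key}.
\end{proof}

\section{The Limit $p\to0$}\label{se:zero}

Both signs of $p$ can be handled at once.

\begin{proof}[Proof of Theorem~\ref{th:zero}]
We restrict $p$ to $[-1,0)$ for the one-sided limit and to $[-1,0)\cup(0,p_0)$ for the two-sided one. The families $L(p)$ and $1/L(p)$ are then pathwise bounded. Indeed, \eqref{eq:bounds} gives $\ell^2\le L(p)\le K^2$ for $p\in[-1,0)$, and~\eqref{eq:sandwichPos} applies for $p>0$. By Proposition~\ref{pr:L}, $L(p)\to\eta$ uniformly in $t$, $P$-a.s.

(i) As $\beta\to1$, it follows that $\hkappa(p)=(D/L(p))^\beta\to D/\eta$ in the same sense.

(ii) The supermartingales $W(p)\ge0$ of Lemma~\ref{le:W} are pathwise bounded, with $W_T(p)=0$ and $W_0(p)\to0$. Their integrands are $Z^{W(p)}=\sign(p)(m^pZ^L-Z^\eta)$. Setting $g(p):=\beta/(m^pL_-(p))$, we can thus rewrite Lemma~\ref{le:feedback} as
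\[
  \hpi(p)-\lambda-\frac{Z^\eta}{\eta_-}
  =\underbrace{\sign(p)\,g(p)}_{a(p)}\,Z^{W(p)}
  +\underbrace{(\beta-1)\lambda+\big(g(p)-1/\eta_-\big)Z^\eta}_{b(p)} .
\]
The processes $g(p)$ are pathwise bounded and tend to $1/\eta_-$ uniformly in $t$, $P$-a.s. Hence $a(p)$ and $b(p)$ satisfy the hypotheses of Lemma~\ref{le:key}. That lemma, with $Q=P$, gives the convergence of $\hpi(p)$. The wealth processes converge by~(i) and Lemma~\ref{le:wealth}.
\end{proof}

\appendix
\section{Convergence of Wealth Processes}

The following continuity property is standard; compare~\cite{Emery} and~\cite[Appendix~A]{Nutz}.

\begin{Lemma}\label{le:wealth}
Let $S$ be continuous. Let $(\pi^n,\kappa^n)$ and $(\pi,\kappa)$ be strategies with wealth processes $X^n$ and $X$. If $|\pi^n-\pi|_M\to0$ and $\int_0^T|\kappa^n-\kappa|\,d\mu\to0$ in probability, then $X^n\to X$ in the semimartingale topology.
\end{Lemma}

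\begin{proof}
Continuous semimartingales starting at zero tend to zero in this topology if their quadratic variations and the total variations of their drifts tend to zero in probability; see, e.g., \cite[Proposition~2.7]{Kardaras}. As $\int_0^T|h^\top d\br{M}\,h'|\le|h|_M|h'|_M$, this criterion applies to
\[
  \log\frac{X^n}{X}=(\pi^n-\pi)\sint M+\int(\pi^n-\pi)^\top d\br{M}\Big(\lambda-\frac{\pi^n+\pi}2\Big)-(\kappa^n-\kappa)\sint\mu .
\]
In particular, $X^n\to X$ uniformly in probability. Therefore $|X^n\pi^n-X\pi|_M$ and $\int_0^T|X^n\kappa^n-X\kappa|\,d\mu$ tend to zero in probability, and the criterion applies once more to
\[
  X^n-X=(X^n\pi^n-X\pi)\sint R-(X^n\kappa^n-X\kappa)\sint\mu .\qedhere
\]
\end{proof}

\end{document}
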